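# The $\ell_{2/3}$ Criterion for Dense Lipschitz Stability of Monotone Variational Inequalities on Bounded Solid Sets

Claude

*Autonomous unpublished manuscript*

Monotone variational inequalities of general form are studied on a bounded, closed, convex and solid set $C$ in $\mathbf R^n$ or $\ell_2$. The best condition number that can be guaranteed by a change of the right-hand side of norm less than one equals $\sup_{x\in C}(\sum|x_i|^{2/3})^{3/2}$ up to absolute factors, and a random change attains it. If $C\subset\ell_{2/3}$, every solution mapping is Fréchet differentiable almost everywhere with respect to one measure of full support. Otherwise some problem is Lipschitz stable for no right-hand side in the open unit ball. The negative conclusion also holds for every closed convex set that is not locally compact.

## 1. Introduction

Once a problem is known to remain solvable under perturbations, one wants to know how far its solutions can move. Lê Văn Chóng [13] treated the qualitative question for a general form of monotone variational inequalities. From a boundedness assumption at one parameter he obtained, in finite dimensions, persistence and upper semicontinuity of the solutions. He also showed that in reflexive spaces with the weak topology a geometric condition, inclusion in a pointed cone, can take the place of finite dimension. We ask which geometric condition plays this part for Lipschitz stability.

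Lipschitz stability at given data is usually derived from strong regularity or local strong monotonicity, see Robinson [19] and Mordukhovich and Nghia [17]. Without such hypotheses one has to change the right-hand side slightly. In finite dimensions almost every change succeeds, because monotone mappings are differentiable almost everywhere (Mignot [16], see also Alberti and Ambrosio [1]). In Hilbert space Kenderov [12] gives generic norm continuity, but no rate. For convex minimization a dense set of changes gives Lipschitz stability, by a theorem of Fabian [9]; related second order questions are treated by Borwein and Noll [3] and Matoušková and Zajíček [14]. Differentiability under an assumed Lipschitz estimate is studied by Christof and Wachsmuth [6].

The problem considered here is

$$\begin{cases}\text{find } x\in C \text{ such that}\\ f(x,y)\le\langle v,x-y\rangle\quad\text{for all } y\in C,\end{cases}\tag{P$_v$}$$

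where $f$ has the monotonicity, concavity and continuity properties used in [13]. An important case is

$$f(x,y)=\langle Ax,x-y\rangle+\varphi(x)-\varphi(y),\tag{1.1}$$

with $A$ bounded, monotone and hemicontinuous and $\varphi$ convex and Lipschitz. We call $C$ *solid* if $(\theta_ix_i)\in C$ whenever $x\in C$ and $0\le\theta_i\le1$. Coordinate boxes containing $0$, coordinate ellipsoids centred at $0$ and the simplex $\{x\ge0:\sum x_i\le1\}$ are solid.

For bounded solid sets the answer is governed by the number

$$\nu(C)=\sup_{x\in C}\Big(\sum_i|x_i|^{2/3}\Big)^{3/2}.$$

By Theorem 2.2, every problem on $C$ has condition number at most a constant times $\nu(C)$ for some $\|v\|<1$, and this $v$ can be drawn at random without knowledge of $f$. For suitable $f$ no choice of $v$ does better. Mignot's theorem extends to $C$ if $\nu(C)<\infty$. If $\nu(C)=\infty$, there need not be a single Lipschitz stable right-hand side in the open unit ball.

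Thus variational inequalities differ from optimization problems already in $\mathbf R^n$. On the unit ball the attainable condition number is of order $n$, whereas for convex minimization it is at most $4$. For sets that are not solid we obtain a sufficient condition (Theorem 2.1) and necessary conditions (Theorem 2.3), but no characterization.

Below, $H$ is $\mathbf R^n$ or $\ell_2$, with standard basis $(e_i)$ and closed unit ball $B$. We write $H_N=\operatorname{span}(e_1,\dots,e_N)$, and $\Pi_N$ is the orthogonal projection onto $H_N$. The set $C\subset H$ is non-empty, closed and convex. Topological notions refer to the norm unless stated otherwise, and $c,c_0,c_1,c_2\ge1$ are absolute constants. The proofs are written for $\ell_2$; in $\mathbf R^n$ the limits in $N$ are superfluous.

## 2. Definitions and main results

A function $f:C\times C\to\mathbf R$ is called *admissible* if it satisfies

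**Assumption 2.1:** For all $x,y\in C$ we have $f(x,x)\le0$ and $f(x,y)+f(y,x)\ge0$, the function $\tau\mapsto f(x+\tau(y-x),y)$ is lower semicontinuous on $[0,1]$, and $f(x,\cdot)$ is concave and upper semicontinuous.

Let $S(v)$ be the solution set of $(\mathrm P_v)$. If $f$ is admissible and $C$ is bounded, then $S(v)\neq\emptyset$ for all $v$ (Mosco [18: Theorem 3.1]). Adding the inequalities for two solutions shows that $S$ is monotone:

$$\langle x'-x,v'-v\rangle\ge0\qquad(x\in S(v),\ x'\in S(v')).\tag{2.1}$$

The *condition number* $\operatorname{cond}(f,v)$ is the infimum of all $\lambda$ such that $S(v)$ is a single point $x$ and

$$\|x'-x\|\le\lambda\|v'-v\|\qquad\text{for all }x'\in S(v')\tag{2.2}$$

whenever $v'$ is near $v$. Problem $(\mathrm P_v)$ is *Lipschitz stable* if this number is finite. The mapping $S$ is *Fréchet differentiable* at $v$ if $S(v)=\{x\}$ and $x'-x=L(v'-v)+o(\|v'-v\|)$ uniformly for $x'\in S(v')$, where $L$ is a bounded linear operator. We put

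$$\kappa(C)=\sup_{f\text{ admissible}}\ \inf_{\|v\|<1}\operatorname{cond}(f,v).$$

We begin with an upper estimate, which does not require $C$ to be solid.

**Assumption 2.2:** There are $b_i>0$ with $\sum b_i^2<\infty$ such that the numbers

$$\Lambda_N=\sup_{x\in C}\sum_{i>N}\frac{|x_i|}{b_i}\qquad(N=0,1,\dots)$$

are finite and tend to $0$.

Then $C$ is compact, since $|x_i|\le\Lambda_0b_i$ on $C$. Let $\mu$ be the distribution of a random vector with independent coordinates of densities $(\pi b_i\cosh(t/b_i))^{-1}$. It is a probability measure on $H$ with full support, and $\int\|v\|^2d\mu=\frac{\pi^2}4\sum b_i^2$.

**Theorem 2.1:** *Let Assumptions 2.1 and 2.2 hold. For every $\lambda>0$ and all $v$ outside a set of $\mu$-measure at most $c_2\Lambda_0/\lambda$, the set $S(v)$ is a single point and (2.2) holds for all $v'\in H$. Moreover, $S$ is Fréchet differentiable $\mu$-almost everywhere.*

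We work with the Yosida approximation of $S$. Fix $r>0$. Mosco's theorem, applied to $f(x,y)+r\langle x,x-y\rangle$, gives for each $w$ a point $x\in S(w-rx)$. By (2.1) this point is unique. Denoting it by $Y(w)$, we have

$$r\|Y(w')-Y(w)\|^2\le\langle Y(w')-Y(w),w'-w\rangle,\qquad x\in S(v)\iff x=Y(v+rx).\tag{2.3}$$

In particular $Y:H\to C$ is monotone and Lipschitz, and $S$ has closed graph. Three lemmas are needed, all under the hypotheses of Theorem 2.1.

**Lemma 2.1:** *Let $N\ge0$ and $\lambda>0$. The open set of all $w$ such that $\langle Y(w+h)-Y(w),h\rangle>\lambda\|h\|^2$ for some $h\perp H_N$ has measure at most $c_1\Lambda_N/\lambda$.*

**Lemma 2.2:** *$Y$ is Fréchet differentiable $\mu$-almost everywhere.*

**Lemma 2.3:** *For $\mu$-almost all $v$ the set $S(v)$ is a single point $s(v)$. Every Borel set $U$ satisfies $\mu\{v:v+rs(v)\in U\}\le e^{r\Lambda_0}\mu(U)$.*

In the first proof, the use of an ergodic maximal inequality to control the dependence on the dimension follows Stein and Strömberg [21]. Step 3 adapts the transportation formula of Burachik, Sagastizábal and Svaiter [5].

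**Proof of Lemma 2.1:** By continuity, the set is the increasing union of the sets obtained by admitting only $h\in\operatorname{span}(e_{N+1},\dots,e_{N+n})$. Freeze the other coordinates, project $Y$ onto this span and use Fubini's theorem. It then suffices to treat a monotone Lipschitz mapping $Y:\mathbf R^n\to\mathbf R^n$ with $\sum|Y_i|/b_i\le\Lambda$, where $\Lambda=\Lambda_N$, and to find a bound independent of $n$.

*Step 1.* The gradient of the logarithm of the density of $\mu$ is $-\beta$, where $\beta_i(w)=b_i^{-1}\tanh(w_i/b_i)$. The function $g=\operatorname{div}Y$ is bounded and non-negative, and

$$\int g\,d\mu=\int\langle Y,\beta\rangle\,d\mu\le\Lambda.$$

Let $W$ be a standard Brownian motion in $\mathbf R^n$, and define

$$V_t=w+W_t-\frac12\int_0^t\beta(V_s)\,ds,\qquad u(t,w)=\mathbf E\,g(V_t).$$

This diffusion leaves $\mu$ invariant, and $V_t$ has a density for $t>0$. The maximal inequality for semigroups that are contractive on $L^1$ and $L^\infty$ [8: VIII.7] gives

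$$\mu\{g^*>\lambda\}\le c_0\Lambda/\lambda,\qquad\text{where } g^*(w)=\sup_{\tau>0}\frac1\tau\int_0^\tau u(t,w)\,dt.\tag{2.4}$$

*Step 2.* We show that

$$\mathbf E\langle Y(V_t),W_t\rangle\le t\,u(t,w).\tag{2.5}$$

Replace $W_s$ by $W_s+\theta se_i$ with $\theta>0$. Only the $i$-th coordinate of $V$ changes. Since $\beta_i$ is increasing, the change $\delta(s)$ satisfies $\delta'=\theta-k(s)\delta$ with $k\ge0$, so $0\le\delta(t)\le\theta t$. The function $Y_i$ is non-decreasing in the $i$-th coordinate. Hence the Cameron–Martin formula yields

$$\mathbf E\big[Y_i(V_t)\,e^{\theta W^i_t-\theta^2t/2}\big]\le\mathbf E\,Y_i(V_t+\theta te_i).$$

Equality holds at $\theta=0$. Comparing the derivatives there and summing over $i$ gives (2.5).

*Step 3.* Fix $w$, $h\ne0$ and $t\ge7\|h\|^2$. Put $X=Y(V_t)$ and $q=\mathbf E\langle X,W_t\rangle+\Lambda t$. Every value $y$ of $Y$ satisfies

$$|\langle y,V_t-w-W_t\rangle|\le\Lambda t/2.\tag{2.6}$$

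Let primes denote an independent copy. By (2.6) and monotonicity,

$$\Delta:=\langle X-X',W_t-W_t'\rangle+2\Lambda t\ge0,\qquad \mathbf E\Delta=2q.$$

A variable $Z=1+\theta\operatorname{sign}\langle W_t,h\rangle$ with $|\theta|\le1$ satisfies $0\le Z\le2$, $\mathbf EZ=1$ and $\mathbf E(ZW_t)=\theta\sqrt{2t/\pi}\,h/\|h\|$. Since $t\ge2\pi\|h\|^2$, we can choose two such variables $Z_1,Z_2$ for which the vectors $k_j=\mathbf E(Z_jW_t)$ are $k_1=2h$ and $k_2=-h$. Put

$$x^j=\mathbf E(Z_jX),\qquad\varepsilon_j=\mathbf E\big(Z_j\langle X,W_t\rangle\big)-\langle x^j,k_j\rangle+\Lambda t.$$

For $j,l\in\{1,2\}$ we have

$$\varepsilon_j+\varepsilon_l+\langle x^j-x^l,k_j-k_l\rangle=\mathbf E(Z_jZ_l'\Delta)\le8q.$$

Thus $\varepsilon_j\le4q$ and $3\langle x^1-x^2,h\rangle\le8q-\varepsilon_1-\varepsilon_2$.

For any $k\in\mathbf R^n$, multiply $\langle X-Y(w+k),V_t-w-k\rangle\ge0$ by $Z_j$, take expectations and use (2.6). This gives $\langle x^j-Y(w+k),k_j-k\rangle\ge-\varepsilon_j$. Adding the cases $j=1$, $k=h$ and $j=2$, $k=0$, we obtain

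$$\langle Y(w+h)-Y(w),h\rangle\le\varepsilon_1+\varepsilon_2+\langle x^1-x^2,h\rangle\le8q.$$

*Step 4.* Some $t\in[7\|h\|^2,14\|h\|^2]$ satisfies $u(t,w)\le2g^*(w)$. With this $t$, Steps 2 and 3 give

$$\langle Y(w+h)-Y(w),h\rangle\le112\,(2g^*(w)+\Lambda)\,\|h\|^2.$$

If $\lambda\ge224\Lambda$, the set in question therefore lies in $\{g^*>\lambda/448\}$, and (2.4) applies. For smaller $\lambda$ the assertion is trivial with $c_1=448c_0$ ∎

**Proof of Lemma 2.2:** We use approximate derivatives in the manner of [11]. Let $\varepsilon>0$. Let $F_N$ be the closed set of all $w$ with $\|Y(w+h)-Y(w)\|\le\varepsilon\|h\|$ for all $h\perp H_N$. By (2.3) and Lemma 2.1 with $\lambda=r\varepsilon^2$, we have $\mu(F_N)\to1$.

Almost every $w\in F_N$ is a density point of $F_N\cap(w+H_N)$ in $w+H_N$. At almost every $w$, the restriction of $Y$ to $w+H_N$ has a derivative $L$. This follows from Rademacher's theorem for Hilbert space valued mappings [2: Chapter 6] and Fubini's theorem.

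Take $w$ with both properties. For small $h$ choose $k\in H_N$ with $w+k\in F_N$ and $k-\Pi_Nh=o(\|h\|)$. Since $Y$ is Lipschitz,

$$Y(w+h)=Y(w+k+h-\Pi_Nh)+o(\|h\|).$$

The first term on the right is within $\varepsilon\|h\|$ of $Y(w+k)=Y(w)+L\Pi_Nh+o(\|h\|)$. So for almost every $w$ there is a bounded operator $L_\varepsilon$ with

$$\limsup_{h\to0}\|Y(w+h)-Y(w)-L_\varepsilon h\|/\|h\|\le\varepsilon.$$

This implies $\|L_\varepsilon-L_{\varepsilon'}\|\le\varepsilon+\varepsilon'$. The limit of $L_{1/m}$ as $m\to\infty$ is the Fréchet derivative ∎

**Proof of Lemma 2.3:** By (2.1), a line parallel to $e_i$ contains only countably many $v$ for which $S(v)$ has two points with different $i$-th coordinates. The set of all such $v\in H$ is an $F_\sigma$, so it is null by Fubini's theorem. This proves the first assertion. The function $s$ is continuous on its domain, because $C$ is compact and $S$ has closed graph.

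By outer regularity we may assume that $U$ is open. The mapping $J_N=I-r\Pi_NY$ preserves every coset of $H_N$. On each coset it is surjective by Brouwer's theorem and non-expansive by (2.3). It multiplies the density of the first $N$ coordinates by at most $e^{r\Lambda_0}$, because $|\beta_i|\le1/b_i$. The set $J_N(U)$ is analytic, hence measurable. The area formula and Fubini's theorem give

$$\mu(J_N(U))\le e^{r\Lambda_0}\mu(U).$$

Now let $v+rs(v)\in U$, and choose $w_N$ with $J_Nw_N=v$. The points $Y(w_N)$ lie in the compact set $C$. Each of their cluster points $x$ satisfies $x=Y(v+rx)$ and hence equals $s(v)$. Thus $w_N\to v+rs(v)$, and $v\in J_N(U)$ for all large $N$. Fatou's lemma completes the proof ∎

**Proof of Theorem 2.1:** We may suppose $\lambda\ge\Lambda_0$. Take $r=1/\lambda$, and let $U_r$ be the set of Lemma 2.1 for $N=0$ and the level $\lambda/4$. By Lemma 2.3, outside a set of measure $4ec_1\Lambda_0/\lambda$ we have $S(v)=\{x\}$ and $w=v+rx\notin U_r$. For such $v$, (2.3) gives

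$$r\|Y(w')-Y(w)\|\le\tfrac12\|w'-w\|\qquad\text{for all } w'.\tag{2.7}$$

Inserting $w'=v'+rx'$ with $x'\in S(v')$ yields (2.2).

The exceptional measure tends to $0$ with $r$. By Lemmas 2.2 and 2.3, for almost every $v$ there is therefore an $r\in\{1,\frac12,\frac13,\dots\}$ such that (2.7) holds and $Y$ has a Fréchet derivative $L$ at $w$. Then $\|rL\|\le\frac12$, and by (2.2)

$$x'-x=L\big(v'-v+r(x'-x)\big)+o(\|v'-v\|).$$

Hence $S$ has the derivative $(I-rL)^{-1}L$ at $v$ ∎

We come to the main theorem. It shows that for solid sets this estimate is sharp, even if $v$ is chosen with full knowledge of the problem.

**Theorem 2.2:** *Let $C$ be bounded and solid. Then*

$$\tfrac1{12}\,\nu(C)\le\kappa(C)\le c\,\nu(C),$$

*and the lower bound already holds for problems of the form (1.1). Furthermore:*

(i) *If $\sum|x_i|^{2/3}<\infty$ for every $x\in C$, then $\nu(C)<\infty$, and there is a probability measure $\mu$ of full support, depending only on $C$, with $\mu\{\|v\|<1\}\ge\frac34$ and the following property. For every admissible $f$, the mapping $S$ is Fréchet differentiable $\mu$-almost everywhere, and for every $\lambda>0$ the estimate (2.2) holds for all $v'\in H$ when $v$ lies outside a set of measure at most $c\,\nu(C)/(2\lambda)$.*

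(ii) *Otherwise there is an $f$ of the form (1.1) such that $S$ is single-valued and continuous on $\{\|v\|<1\}$, but $\operatorname{cond}(f,v)=\infty$ for every $\|v\|<1$.*

For a single-valued monotone mapping $M$ we write

$$\sigma(M,v)=\limsup_{h\to0}\frac{\langle M(v+h)-M(v),h\rangle}{\|h\|^2}.$$

This number does not decrease when a monotone mapping is added to $M$. Again we need three lemmas.

**Lemma 2.4:** *Under the hypothesis of* (i), *$\nu(C)$ is finite, and Assumption 2.2 holds with $\sum b_i^2\le1$ and $\Lambda_0\le6\nu(C)$.*

**Lemma 2.5:** *Let $s_j\ge0$, $0<a_j\le\infty$ $(j=1,\dots,n)$ and $\eta>0$. Let $\operatorname{pr}_j$ be the projection of $\mathbf R$ onto $\{t:|t|\le a_j\}$, and let $\omega(t)=\operatorname{dist}(t,\eta\mathbf Z)$. For $v\in\mathbf R^n$ put $p_0=0$ and*

$$\xi_j=\operatorname{pr}_j\big(\sqrt{s_j}\,v_j+2p_{j-1}\big),\qquad p_j=\omega(\xi_j-p_{j-1}),\qquad G(v)_j=\sqrt{s_j}\,\xi_j.$$

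*Then $G$ is monotone and Lipschitz, and at every $v$*

$$\sigma(G,v)\ge\sum_{j\in J}s_j,\qquad\text{where } J=\{j:\sqrt{s_j}\,|v_j|+\eta<a_j\}.$$

*If all $a_j=\infty$, then $|G(v)_j-s_jv_j|\le\eta\sqrt{s_j}$.*

**Lemma 2.6:** *For finitely or countably many $k$, let $E_k\subset H$ be a finite-dimensional subspace, let $z^k\in C$, and let $M_k:B\cap E_k\to E_k$ be continuous and strictly monotone. Suppose that all $z^k$ and $z^k+M_k(v)$ lie in one bounded subset of $C$, and that $\sigma(M_k,v)\ge\lambda_k$ for $\|v\|<1$. Let $\theta_k>0$ with $\sum\theta_k=1$. Then there is an admissible $f$ of the form (1.1) such that, on $\{\|v\|<1\}$, the mapping $S$ is single-valued and continuous and $\operatorname{cond}(f,v)\ge\sup_k\theta_k\lambda_k$.*

Lemma 2.5 concentrates the whole trace of $\operatorname{diag}(s_j)$ in one direction while hardly changing the mapping. Folding is a familiar device of convex integration (Gromov [10]), and laminates of symmetric gradients were used by Conti, Faraco and Maggi [7]. Here the folds must preserve monotonicity and must work at every point.

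**Proof of Lemma 2.4:** Put $\Sigma(x)=\sum|x_i|^{2/3}$ and $C^\pm=\{x\in C:\pm x\ge0\}$. If $\nu(C)=\infty$, one of the sets $C^\pm$ contains points $x^k$ with $\Sigma(x^k)\ge4^k$. Then $\sum_{k\ge1}2^{-k}x^k\in C$ violates the hypothesis. So $\nu(C)<\infty$.

The set $K=C^+-C^-$ consists of non-negative vectors and is convex, solid and weakly compact. It contains $(|x_i|)$ for each $x\in C$, and $\Sigma\le2\nu(C)^{2/3}$ on it. Let $K_N=K\cap H_N^\perp$ and $\tau_N=\sup_{K_N}\Sigma$.

We claim that $\tau_N\to0$. Otherwise $K$ contains infinitely many disjointly supported vectors with $\Sigma\ge\delta>0$. The mean of $k$ of them has $\Sigma\ge k^{1/3}\delta$, which is impossible for large $k$.

Consequently $\Sigma$ is weakly continuous on $K$ and attains its maximum over $K_N$ at some $m$. For $z\in K_N$ and $\theta>0$ we have $\Sigma(m+\theta z)\le(1+\theta)^{2/3}\tau_N$. Subtract $\tau_N$, divide by $\theta$ and apply Fatou's lemma as $\theta\to0$. With the convention $0/0=0$, this gives $\sum z_i/m_i^{1/3}\le\tau_N$. Thus the numbers $b_{N,i}=m_i^{1/3}/\tau_N^{1/2}$ satisfy

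$$\sum_ib_{N,i}^2\le1,\qquad\sum_{i>N}|x_i|/b_{N,i}\le\tau_N^{3/2}\quad(x\in C).$$

Let $N_0=0$, and for $k\ge1$ choose $N_k$ with $\tau_{N_k}^{3/2}\le4^{-k}$. Define

$$b_i^2=2^{-i-1}+\sum_{k\ge0}2^{-k-2}b_{N_k,i}^2.$$

Then $\sum b_i^2\le1$ and $\Lambda_0\le2\tau_0^{3/2}\le6\nu(C)$. Also $\Lambda_{N_k}\le2^{1+k/2}4^{-k}$ for $k\ge1$, so $\Lambda_N\to0$ ∎

**Proof of Lemma 2.5:** The Lipschitz property is clear, and the last assertion follows from $0\le2p_j\le\eta$.

Let $\Delta$ denote the difference between the values at two points. A projection is firmly non-expansive, so $\Delta\xi_j(\sqrt{s_j}\,\Delta v_j+2\Delta p_{j-1})\ge(\Delta\xi_j)^2$. Since $\omega$ is non-expansive, it follows that

$$\Delta G_j\,\Delta v_j\ge(\Delta\xi_j-\Delta p_{j-1})^2-(\Delta p_{j-1})^2\ge(\Delta p_j)^2-(\Delta p_{j-1})^2.$$

Summation gives

$$\langle\Delta G,\Delta v\rangle\ge(\Delta p_n)^2.\tag{2.8}$$

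In particular $G$ is monotone.

Fix $v$, and let a dot denote the right derivative at $\tau=0$ along a ray $v+\tau h$. These derivatives exist because all functions involved are piecewise affine, and $\dot p_j$ depends only on $h_1,\dots,h_j$. All one-sided slopes of $\omega$ are $\pm1$, so $|\dot p_j|=|\dot\xi_j-\dot p_{j-1}|$. We choose $h$ recursively.

If $j\in J$, let $h_j=\pm\sqrt{s_j}$ with $h_j\dot p_{j-1}\ge0$. Then $\dot\xi_j=\sqrt{s_j}\,h_j+2\dot p_{j-1}$, and therefore $|\dot p_j|=|\dot p_{j-1}|+s_j$.

If $j\notin J$, let $h_j=0$. Then $\dot\xi_j$ is $0$ or $2\dot p_{j-1}$, and in both cases $|\dot p_j|=|\dot p_{j-1}|$.

Hence $|\dot p_n|=\sum_{j\in J}s_j=\|h\|^2$, and (2.8) gives the estimate for $\sigma(G,v)$ ∎

**Proof of Lemma 2.6:** Let $E$ be the closed span of the $E_k$, and let $\Pi$ and $\Pi^k$ be the orthogonal projections onto $E$ and $E_k$. Put

$$z=\sum\theta_kz^k,\qquad M(v)=\sum\theta_kM_k(\Pi^kv)\quad(v\in B).$$

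The mapping $M:B\to E$ is continuous and monotone, and it is strictly monotone on $B\cap E$. It satisfies $M(v)=M(\Pi v)$ and $z+M(v)\in C$. For $\|v\|<1$ we have $\sigma(M,v)\ge\theta_k\lambda_k$ for all $k$.

For $x\in H$ let $Ax$ be the point $a\in B\cap E$ with

$$\langle z+M(a)-x,a'-a\rangle\ge0\qquad\text{for all }a'\in B\cap E.$$

It exists by Mosco's theorem and is unique by strict monotonicity. Adding two such inequalities shows that $A$ is monotone. By Minty's lemma, $M(a)$ may be replaced by $M(a')$ in the defining condition. In that form the condition is preserved when $x$ converges in norm and $a$ converges weakly. Hence $A$ is norm-to-weak continuous.

Define $f$ by (1.1) with $\varphi(x)=\operatorname{dist}(x,z+E)$. Then $f$ is admissible. Let $\|v\|<1$ and $x=z+M(v)$. We have $Ax=\Pi v$, and so

$$f(x,y)=\langle\Pi v,x-y\rangle-\|(I-\Pi)(x-y)\|\le\langle v,x-y\rangle.$$

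Thus $x\in S(v)$. If also $x'\in S(v)$, then (2.1) gives $\langle z+M(v+\tau h)-x',h\rangle\ge0$ for every $h$ and all small $\tau>0$. Letting $\tau\to0$ yields $x'=x$. Therefore $S=z+M$ on the open unit ball, and $\operatorname{cond}(f,v)\ge\sigma(M,v)$ there ∎

**Proof of Theorem 2.2:** The case $C=\{0\}$ is trivial. Under the hypothesis of (i), apply Theorem 2.1 with the weights $b_i/4$, where the $b_i$ come from Lemma 2.4. Then $\Lambda_0\le24\nu(C)$ and $\int\|v\|^2d\mu<\frac14$. This proves (i) with $c=48c_2$. For $\lambda=c\,\nu(C)$ the exceptional set has measure at most $\frac12$ and cannot cover the open unit ball. This proves the upper bound.

For the lower bound let $0\ne x\in C$ have finite support, and work in the span of the corresponding $e_j$. Put

$$m_j=\tfrac12|x_j|,\qquad\Sigma=\sum m_j^{2/3},\qquad s_j=\tfrac12\Sigma^{1/2}m_j^{2/3},\qquad a_j=m_j/\sqrt{s_j}.$$

The mapping $G$ of Lemma 2.5 then satisfies $|G_j|\le m_j$. If $\eta$ is small, $J$ contains every $j$ with $v_j^2\le3m_j^{2/3}/\Sigma$. For $\|v\|\le1$ it follows that $\sum_{j\notin J}m_j^{2/3}\le\Sigma/3$, and so $\sigma(G,v)\ge\Sigma^{3/2}/3$.

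The mapping $M(v)_j=\frac12\big(G(v)_j+m_j\tanh v_j\big)$ is continuous and strictly monotone. Since $C$ is solid, $\frac12x+M(v)\in C$. Moreover

$$\sigma(M,v)\ge\tfrac1{12}\Big(\sum|x_j|^{2/3}\Big)^{3/2}\qquad(\|v\|\le1).$$

Finitely supported points suffice in the definition of $\nu(C)$. So Lemma 2.6, applied to a single mapping, gives the lower bound.

In case (ii) we have $\nu(C)=\infty$. Choose such mappings $M_k$ with $\lambda_k\ge4^k$, and apply Lemma 2.6 with $\theta_k=2^{-k}$ ∎

**Remark 2.1:** Multiplying $f$ by a positive number, or adding a term $\langle v^0,x-y\rangle$, replaces the unit ball of right-hand sides by any other ball. Hence, for bounded solid $C$, the Lipschitz stable right-hand sides are dense for every admissible $f$ if and only if $C\subset\ell_{2/3}$.

To treat sets that are not solid, we localize Lemma 2.5.

**Lemma 2.7:** *Let $F:\mathbf R^n\to\mathbf R^n$ be monotone and continuously differentiable, with $\operatorname{div}F\ge\lambda>0$ on the closed unit ball $B^n$. Then $F$ can be approximated uniformly on $B^n$ by continuous, strictly monotone mappings $M$ with $\sigma(M,v)\ge\lambda$ at every $v\in B^n$.*

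**Proof:** Let $\delta>0$. Take a cubical grid of mesh $a$ so fine that $DF$ varies by at most $\delta$ on each cube $Q$ meeting $B^n$. For such a cube let $S_Q$ be the symmetric part of $DF$ at a point of $Q\cap B^n$.

Let $0<\gamma<a/4$. Lemma 2.5, applied in an eigenbasis of $S_Q$ with all $a_j=\infty$, gives a monotone Lipschitz mapping $G_Q$ such that

$$\|G_Q(v)-S_Qv\|\le\gamma\delta,\qquad\sigma(G_Q,v)\ge\operatorname{tr}S_Q\ge\lambda\qquad\text{for all }v.$$

With $\chi_Q(v)=\min\{1,\operatorname{dist}(v,\mathbf R^n\setminus Q)/\gamma\}$ put

$$F_1=F+3\delta I+\sum_Q\chi_Q\,(G_Q-S_Q).$$

This mapping is locally Lipschitz. Almost everywhere in $Q$, the symmetric part of $DF_1$ is at least $(1-\chi_Q)S_Q+\delta I$. Outside the chosen cubes it is at least $3\delta I$. So $F_1$ is strictly monotone.

If $v\in B^n\cap Q$ has distance greater than $\gamma$ from all grid hyperplanes, then $F_1-G_Q$ is monotone near $v$. Hence $\sigma(F_1,v)\ge\lambda$.

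To deal with the other points, let $\psi$ be the Lipschitz function with $\psi(0)=0$ whose slope is $\lambda$ within distance $2\gamma$ of $a\mathbf Z$ and $0$ elsewhere. The mapping $\Psi(v)=(\psi(v_i))_i$ is monotone, and $\sigma(\Psi,v)\ge\lambda$ within distance $\gamma$ of a grid hyperplane. So $M=F_1+\Psi$ has the required property. It is as close to $F$ on $B^n$ as we wish if first $\delta$ and then $\gamma$ are taken small ∎

**Theorem 2.3:** *Let $C\subset H$ be any non-empty closed convex set.*

(i) *If $D\subset C$ is an $n$-dimensional compact convex set, then $\kappa(C)\ge n\,(\operatorname{vol}_nD/\operatorname{vol}_nB^n)^{1/n}$.*

(ii) *If $C$ is not locally compact, then the conclusion of Theorem 2.2*(ii) *holds.*

**Proof:** (i) Identify the affine hull of $D$ with $\mathbf R^n$, with the origin at a point $z\in D$. Let $0<\lambda<n(\operatorname{vol}_nD/\operatorname{vol}_nB^n)^{1/n}$. Choose a convex body $D'$ in the interior of $D$ and a number $R>1$ such that $d=\operatorname{vol}_nD'/\operatorname{vol}_n(RB^n)$ satisfies $nd^{1/n}\ge\lambda$.

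By the theorems of Brenier [4] and McCann [15], there is a convex function $\phi$ on $\mathbf R^n$ with gradients in $D'$ and $\det D^2\phi=d$ almost everywhere in $RB^n$. By the inequality between the arithmetic and geometric means, its distributional Laplacian is at least $\lambda$ in the interior of $RB^n$.

Mollifying $\nabla\phi$ gives a smooth monotone $F$ with values in $D'$ and $\operatorname{div}F\ge\lambda$ on $B^n$. Lemma 2.7 gives a continuous, strictly monotone $M$ with $M(B^n)\subset D$ and $\sigma(M,\cdot)\ge\lambda$ on $B^n$. Lemma 2.6 now applies.

(ii) Some bounded convex subset of $C$ is not relatively compact. It contains a sequence in which every point has distance at least some fixed $\delta>0$ from the affine hull of its predecessors. The first $n+1$ points span a simplex of volume at least $\delta^n/n!$. Since $\operatorname{vol}_nB^n\le(2\pi e/n)^{n/2}$, the bound in (i) for this simplex is at least $\delta\sqrt{n/(2\pi e)}$. So the construction in (i) provides mappings $M_k$ with $\lambda_k\ge4^k$, and Lemma 2.6 applies with $\theta_k=2^{-k}$ ∎

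## 3. Special cases

We first return to the parameter-dependent problems of [13]. Let $T$ be a metric space, let $t^0\in T$, and let $f(\cdot,\cdot,t)$ be admissible for each $t\in T$. Consider the family

$$\begin{cases}x\in C\\ f(x,y,t)\le\langle v,x-y\rangle\quad\text{for all }y\in C.\end{cases}\tag{3.1}$$

**Proposition 3.1:** *Let $C\subset\ell_{2/3}$ be bounded and solid, and suppose that*

$$|f(x,y,t)-f(x,y,t^0)|\le d(t,t^0)\,\|x-y\|\qquad(x,y\in C,\ t\in T).$$

*For every $\varepsilon>0$ there is a $v$ with $\|v\|<\varepsilon$, depending only on the problem at $t^0$, with the following property. Problem (3.1) has a unique solution $x$ at $t^0$, it is solvable at every $t$, and each solution $x'$ at $t$ satisfies*

$$\|x'-x\|\le6c\,\nu(C)\,\varepsilon^{-1}\,d(t,t^0).$$

**Proof:** We may assume $C\ne\{0\}$. Let $S$ be the solution mapping at $t^0$. Theorem 2.2, applied to $f(\cdot,\cdot,t^0)/\varepsilon$, gives $\|v\|<\varepsilon$ such that (2.2) holds for all $v'$ with $\lambda=c\,\nu(C)/\varepsilon$. Solvability follows from Mosco's theorem.

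Put $v'=v+(x'-x)/(2\lambda)$ and take $y\in S(v')$. Then $\|y-x\|\le\frac12\|x'-x\|$. Adding the inequalities for $x'$ and $y$ and using monotonicity at $t^0$, we obtain

$$\frac{\|x'-x\|^2}{4\lambda}\le\langle v'-v,x'-y\rangle\le d(t,t^0)\|x'-y\|\le\tfrac32\,d(t,t^0)\|x'-x\|.$$

This gives the estimate ∎

Changes of the right-hand side are themselves perturbations of this kind. By Theorem 2.2, the factor $\nu(C)/\varepsilon$ is therefore of optimal order.

**Corollary 3.1:** *Up to absolute factors, $\kappa(C)$ has the following values.*

| Constraint set | Order of $\kappa(C)$ |
|---|---|
| simplex $\{x\ge0:\sum x_i\le1\}$ in $\mathbf R^n$ | $n^{1/2}$ |
| unit ball of $\mathbf R^n$ | $n$ |
| cube $[-1,1]^n$ | $n^{3/2}$ |
| ellipsoid $\{\sum x_i^2/a_i^2\le1\}$, with $a_i>0$ bounded | $\sum a_i$ |
| box $\{-m_i\le x_i\le m_i\}$, with $m\in\ell_2$ | $(\sum m_i^{2/3})^{3/2}$ |

*In particular, let $C$ be the unit ball of the periodic Sobolev space $H^s(\mathbf T^d)$, $s>0$, regarded as a subset of $L^2(\mathbf T^d)$. The Lipschitz stable right-hand sides are dense for every admissible $f$ if and only if $s>d$.*

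**Proof:** Hölder's inequality shows that the entries are the numbers $\nu(C)$. The Sobolev ball is an ellipsoid with semi-axes $(1+|k|^2)^{-s/2}$, $k\in\mathbf Z^d$ ∎

The pointed cone condition, which gives weak stability in [13], is not enough for Lipschitz stability.

**Corollary 3.2:** *The conclusion of Theorem 2.2*(ii) *holds for the pointed cone $\{x\in\ell_2:\|x\|\le2x_1\}$. It also holds for every non-empty obstacle set $\{u\in H^1_0(\Omega):u\ge\psi\text{ a.e.}\}$, where $\Omega\subset\mathbf R^d$ is open and non-empty.*

**Proof:** These sets are closed, convex and not locally compact, so Theorem 2.3 applies ∎

For comparison we record the case of optimization problems, where the shape of $C$ plays no part. This is a quantitative form of a known fact, see [9].

**Proposition 3.2:** *Let $C\subset\rho B$ with $\rho>0$, and let $f(x,y)=\varphi(x)-\varphi(y)$ with $\varphi$ convex and lower semicontinuous. Then $\operatorname{cond}(f,v)\le4\rho$ for some $\|v\|<1$.*

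**Proof:** Here $S$ is the subdifferential of the convex, $\rho$-Lipschitz function $\phi(v)=\max_{x\in C}(\langle v,x\rangle-\varphi(x))$. By Stegall's principle [20], the coercive function $\rho\|v\|^2-\phi(v)+\langle a,v\rangle$ attains its minimum for some $\|a\|<\rho$. At the minimizer $v$, with $x=2\rho v+a$, minimality and convexity give

$$0\le\phi(v+h)-\phi(v)-\langle x,h\rangle\le\rho\|h\|^2\qquad(h\in H).$$

Hence $S(v)=\{x\}$, so $\|x\|\le\rho$ and $\|v\|<1$. For $x'\in S(v+h)$ and $\|k\|=\|h\|$ it follows that $\langle x'-x,k\rangle\le\rho\|h+k\|^2\le4\rho\|h\|^2$ ∎

**Example:** Let $\eta>0$, and define $A:\mathbf R^n\to\mathbf R^n$ by

$$p_0=0,\qquad p_j=\operatorname{dist}(x_j-p_{j-1},\eta\mathbf Z),\qquad(Ax)_j=x_j-2p_{j-1}.$$

This is the inverse of the mapping $G$ of Lemma 2.5 with $s_j=1$ and $a_j=\infty$. It is monotone, Lipschitz and piecewise affine, and $\|Ax-x\|\le\eta\sqrt n$ everywhere. Consider the complementarity problem

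$$x\ge0,\qquad Ax-v\ge0,\qquad\langle x,Ax-v\rangle=0.$$

If all $v_j>0$, then $G(v)$ is a solution, and it is the only one by the argument at the end of the proof of Lemma 2.6. Its condition number is at least $n$ for every such $v$, however small $\eta$ may be. For the identity, which $A$ approximates uniformly as $\eta\to0$, the condition number is $1$.
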